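# Undetectable Unfaithfulness from First Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Spirtes (2008) showed that, given the Causal Markov and Minimality Conditions, a failure of faithfulness can escape detection only if faithfulness fails on a triangle of the true causal graph. Their proof rests on the theory of d-separation and on Verma and Pearl's characterization of Markov equivalence. This paper gives a short proof that uses neither. We list the variables in a well-chosen order, and find the triangle at the first place where the list runs against the causal order. The only tools are the chain rule and a pair of fair coins. The same proof yields a stronger conclusion: the triangle and its conditioning set can both be found among a single variable and its direct causes.

## 1. Introduction

Observational data reveal which variables are independent of which others, while decisions about interventions depend on which variables cause which others. Graphical methods of causal inference (Spirtes et al. 2000) cross this gap by means of two assumptions. The Causal Markov Condition (CMC) lets us read certain independencies off the causal graph. The Causal Faithfulness Condition (CFC) adds that there are no others.

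The second assumption can fail in two ways. If no graph fits the observed independencies exactly, the distribution itself shows that something is wrong. If some graph fits exactly but the true one does not, there is no such warning. The main result of Zhang and Spirtes (2008, Theorem 2) confines this undetectable kind of failure. Provided that the true graph has no superfluous arrows, it always involves three mutually adjacent variables.

The result underlies later work on causal estimation and on the detection of errors in causal search (Spirtes and Zhang 2014, Raskutti and Uhler 2018). The original argument is the simplest we know of in the literature, and recent work still refers to it (Zhao 2026). It is brief on the page, but its central step invokes a substantial theorem: two directed acyclic graphs with the same adjacencies and the same unshielded colliders entail the same independencies (Verma and Pearl 1990). Its other steps rely on facts about d-separation, and on the agreement of d-separation with entailed independence.

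In this paper we show that none of this theory is needed. We prove the theorem at full strength from the definitions, and the proof turns out to say where the triangle is.

We proceed as follows. Section **2** states the conditions involved and one elementary lemma. Section **3** presents the theorem, explains the idea of the proof, and compares it with earlier arguments. Section **4** draws the stronger conclusion, and Section **5** concludes. Graphical terms are collected in Appendix A, and complete proofs in Appendix B.

## 2. Causal Graphs and Faithfulness

### 2.1 The Markov and Minimality Conditions

Let **V** be a finite set of variables with distribution $P$, and let $G$ be its true causal directed acyclic graph (DAG). A distribution $Q$ is *Markov* to a DAG $D$ if each variable is independent, given its parents in $D$, of its remaining non-descendants. Equivalently,¹

$$Q(\mathbf V)=\prod_{X\in\mathbf V}Q(X\mid \mathbf{PA}_D(X)).$$

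The two background assumptions are these.

> **Causal Markov Condition:** $P$ is Markov to $G$.

> **Minimality:** $P$ is not Markov to any proper subgraph of $G$.

We do not assume that $P$ is positive.

¹ This equivalence is standard (Lauritzen et al. 1990) and quickly checked. The chain rule, applied in an order that puts parents before children, turns the Markov condition into the product. Conversely, given $X$, take such an order in which exactly the non-descendants of $X$ precede it, and sum out the later variables from last to first. The distribution of $X$ given its predecessors is then its own factor. Where there are no densities, the factors are to be read as regular conditional distributions.

### 2.2 Faithfulness and Its Undetectable Failures

A DAG *entails* a conditional independence if the independence holds in every distribution Markov to that DAG. We say that $P$ is *faithful* to a DAG if the DAG entails every conditional independence true of $P$. A DAG over **V** is *perfect* if $P$ is both Markov and faithful to it.

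> **Causal Faithfulness Condition:** $P$ is faithful to $G$.

A failure of the CFC is *undetectable* if some DAG is nevertheless perfect. The part of the CFC that Zhang and Spirtes single out is the following.

> **Triangle-Faithfulness Condition:** Whenever $A, M, B$ form a triangle in $G$ and $\mathbf S\subseteq\mathbf V\setminus\{A,B\}$, the variables $A$ and $B$ are dependent given $\mathbf S$ in each of two cases:
>
> (1) $M$ is a non-collider on $\langle A,M,B\rangle$ and $M\notin\mathbf S$;
>
> (2) $M$ is a collider on $\langle A,M,B\rangle$ and $M\in\mathbf S$.

In place of d-separation we use one observation about paths with at most two arrows.

**Lemma 1:** Let $H$ be perfect, let $A\neq B$, and let $\mathbf S\subseteq\mathbf V\setminus\{A,B\}$. Then $A$ and $B$ are dependent given $\mathbf S$ if $H$ contains (a) $A\to B$, or (b) $A\to M\to B$ with $M\notin\mathbf S$, or (c) $A\to M\leftarrow B$ with $M\in\mathbf S$.

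Proof: See Appendix B.

## 3. A Direct Route to the Triangle

Consider the three-variable form of Hesslow's (1976) example. The pill affects pregnancy, and both affect thrombosis. Number the variables in their causal order: Pill is 1, Pregnancy is 2, and Thrombosis is 3. Suppose that the two effects of the pill on thrombosis cancel, and that no other independence holds. Then $1\to2\leftarrow3$ is perfect.

Now try to list the variables in increasing order while respecting the arrows of this perfect graph. The best we can do is 1, 3, 2. We would like to exchange 3 and 2, reversing the arrow between them. If they had the same parents apart from that arrow, the chain rule would allow it. But 1 is a parent of one and not of the other. The variable that obstructs the exchange is the third corner of the unfaithful triangle.

The same thing happens in general. Among all lists that respect some perfect DAG, take the first in dictionary order, and look at its first two consecutive entries that are out of order. They cannot be exchanged, so some third variable is a parent of exactly one of them. That variable completes the triangle.

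**Theorem 1** (Zhang and Spirtes)**:** Suppose that the CMC and Minimality hold. If the CFC fails undetectably, then Triangle-Faithfulness fails.

Proof: See Appendix B.

It is worth saying just what has been saved. The original proof forms a third graph, by deleting from $G$ the adjacencies that a perfect DAG lacks. It obtains from the Verma–Pearl theorem an unshielded triple on which this graph and the perfect one disagree, and then examines the triple by d-separation. A complete version must therefore prove that theorem and justify d-separation, which concerns paths of every length and the descendants of their colliders. Our proof is no shorter than the two printed paragraphs that call on this theory, but it replaces both the paragraphs and the theory. One extremal choice supplies the triple, and no path with more than two arrows is examined.

Several ingredients have a history. The last step, which shows that the triple is a triangle on which faithfulness fails, is essentially that of Zhang and Spirtes. The closest antecedent of the exchange step is Chickering (1995), who connects two equivalent DAGs by reversing *covered* arrows, and finds each such arrow by an extremal choice in a topological order. His proofs use the Verma–Pearl theorem, while Kočka et al. (2001) use such reversals to prove it. Our departure is to run the exchange against $G$ itself, which is not equivalent to the perfect DAG and is not assumed to share its adjacencies. The obstruction to the exchange is then the very triangle we want.

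Reversing an arrow by the chain rule is older still (see Shachter 1986), and exchanges of consecutive variables are familiar from order-based search (Teyssier and Koller 2005, Solus et al. 2021, Lam et al. 2022). The coins in the proof of Lemma 1 are the smallest cases of the constructions used to show that d-separation is complete (Geiger and Pearl 1990). We assume no result from any of these papers.

## 4. A Local Version of Triangle-Faithfulness

Triangle-Faithfulness concerns three variables at a time, but its conditioning sets range over all of **V**. Because our proof stops at the *first* pair that is out of order, it needs much less.

> **Local Triangle-Faithfulness Condition:** Let $W$ and $Y$ be adjacent parents of $X$ in $G$, and let $\mathbf S\subseteq\mathbf{PA}_G(X)\setminus\{W,Y\}$. Then
>
> (1) $W$ and $X$ are dependent given $\mathbf S$;
>
> (2) $W$ and $Y$ are dependent given $\mathbf S\cup\{X\}$.

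Each clause is a special case of the corresponding clause of Triangle-Faithfulness. So the next result, which we have not found in the literature, strengthens Theorem 1.

**Theorem 2:** Suppose that the CMC and Minimality hold. If the CFC fails undetectably, then Local Triangle-Faithfulness fails.

Proof: See Appendix B.

With $n$ variables and at most $d$ parents per variable, the local condition asserts at most $nd^2 2^{d-1}$ dependencies. The original condition asserts $3\cdot2^{n-3}$ for a single triangle.

The local condition is strictly weaker, even given the CMC and Minimality. Take independent standard normal errors and the causal model

$$W=e_1,\qquad Y=W+e_2,\qquad X=2Y-W+e_3,\qquad Z=Y+e_4 .$$

Minimality holds because the covariance matrix is nonsingular and every parent has a nonzero regression coefficient. Only $X$ has two parents, and

$$\operatorname{Cov}(W,X)=1,\qquad \operatorname{Cov}(Y,X)=3,\qquad \operatorname{Cov}(W,Y\mid X)=\tfrac12 ,$$

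so the local condition holds. Yet $\operatorname{Cov}(W,X\mid Z)=1-\frac{1\cdot 3}{3}=0$, so Triangle-Faithfulness fails on $\langle W,Y,X\rangle$. Theorem 1 is silent about this failure. Theorem 2 shows that it is detectable.

## 5. Conclusion

Triangles appear in the theorem of Zhang and Spirtes for an elementary reason. We can sort a perfect graph toward the causal order until two consecutive variables disagree about a parent, and those two variables form a triangle with that parent. If no such obstruction arises, the sorting ends in a subgraph of the true graph, which by Minimality is the true graph itself. This explanation needs no general account of Markov equivalence. It also shows that the untestable part of the CFC can be reduced to Minimality and a condition on each variable together with its direct causes.

## Appendix A Graphical Terminology

If a directed graph $D$ contains $A\to B$, then $A$ is a ***parent*** of $B$, and the two are ***adjacent***. We write $\mathbf{PA}_D(B)$ for the set of parents of $B$. The ***descendants*** of $A$ are $A$ itself and the vertices reachable from it along arrows. A ***subgraph*** keeps all the vertices and some or all of the arrows. Three pairwise adjacent vertices form a ***triangle***. On a path $\langle A,M,B\rangle$, the vertex $M$ is a ***collider*** if $A\to M\leftarrow B$, and a ***non-collider*** otherwise.

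A ***listing*** of $D$ is an ordering of its vertices in which every arrow points forward. A directed graph is acyclic exactly when it has a listing.

## Appendix B Proofs

We write $A\perp B\mid\mathbf S$ for conditional independence in $P$.

**Lemma 1:** Let $H$ be perfect, let $A\neq B$, and let $\mathbf S\subseteq\mathbf V\setminus\{A,B\}$. Then $A$ and $B$ are dependent given $\mathbf S$ if $H$ contains (a) $A\to B$, or (b) $A\to M\to B$ with $M\notin\mathbf S$, or (c) $A\to M\leftarrow B$ with $M\in\mathbf S$.

Proof: Since $P$ is faithful to $H$, it suffices to find one distribution Markov to $H$ that has the dependence. Let $A$ be a fair coin with values 0 and 1. In (a), let $B$ copy $A$. In (b), let $M$ copy $A$ and $B$ copy $M$. In (c), let $B$ be a second, independent fair coin, and let $M=A+B \bmod 2$. Make all other variables constant. Each variable is a fresh coin or a function of its parents, so the distribution is Markov to $H$. In each case, given $\mathbf S$, the coin $A$ is still fair but is determined by $B$. Q.E.D.

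**Theorem 1:** Suppose that the CMC and Minimality hold. If the CFC fails undetectably, then Triangle-Faithfulness fails.

Proof: Number the variables so that every arrow of $G$ runs from a smaller to a larger variable. By the CMC,

$$\text{if } A<B \text{ are not adjacent in } G, \text{ then } A\perp B\mid \mathbf{PA}_G(B). \tag{$*$}$$

So, by Lemma 1(a), variables adjacent in a perfect DAG are adjacent in $G$.

Some DAG is perfect, since the failure is undetectable. Among all listings of all perfect DAGs, let $L$ be the lexicographically first, and let $H$ be a perfect DAG that it lists. If $L$ were increasing, $H$ would be a subgraph of $G$, hence equal to $G$ by Minimality, and the CFC would hold. So let $X,Y$ be the first consecutive entries of $L$ with $X>Y$. Put

$$\mathbf R=\mathbf{PA}_H(X),\qquad \mathbf T=\mathbf{PA}_H(Y)\setminus\{X\}.$$

Every member of $\mathbf R\cup\mathbf T$ precedes $X$ in $L$. It is therefore smaller than $X$, and in $H$ it is a descendant of neither $X$ nor $Y$.

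Exchanging $X$ and $Y$ gives a lexicographically earlier list $L'$, which lists no perfect DAG. Hence $H$ contains $X\to Y$, for otherwise $L'$ would list $H$. It follows that $G$ contains $Y\to X$.

Moreover, $\mathbf R\neq\mathbf T$. Otherwise, reversing $X\to Y$ in $H$ would give a DAG listed by $L'$, and the identity

$$Q(X\mid\mathbf R)\,Q(Y\mid\mathbf R,X)=Q(Y\mid\mathbf R)\,Q(X\mid\mathbf R,Y)$$

shows that the same distributions $Q$ would be Markov to both DAGs. The new DAG would then be perfect too. Two cases remain.

*Case 1: there is some $W\in\mathbf T\setminus\mathbf R$.* Then $H$ contains $W\to Y\leftarrow X$. If $W$ and $X$ were not adjacent in $G$, then $(*)$ would make them independent given $\mathbf{PA}_G(X)$. That set contains $Y$, contrary to Lemma 1(c). So $W,Y,X$ form a triangle in $G$, and $Y$ is a non-collider on $\langle W,Y,X\rangle$ because $G$ contains $Y\to X$. But $P$ is Markov to $H$, so $W\perp X\mid\mathbf R$. As $Y\notin\mathbf R$, clause (1) fails.

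*Case 2: $\mathbf T\subsetneq\mathbf R$.* Take $W\in\mathbf R\setminus\mathbf T$. Then $H$ contains $W\to X\to Y$. Both $W$ and $Y$ are smaller than $X$, so $G$ contains $W\to X\leftarrow Y$. If $W$ and $Y$ were not adjacent in $G$, then $(*)$ would make them independent given a set of variables smaller than $X$, contrary to Lemma 1(b). So $W,X,Y$ form a triangle in $G$, with $X$ a collider on $\langle W,X,Y\rangle$. But $P$ is Markov to $H$, so $W\perp Y\mid\mathbf T\cup\{X\}$, and clause (2) fails. Q.E.D.

**Theorem 2:** Suppose that the CMC and Minimality hold. If the CFC fails undetectably, then Local Triangle-Faithfulness fails.

Proof: In both cases above, $W$ and $Y$ are adjacent parents of $X$ in $G$. The members of $\mathbf R$ are smaller than $X$ and adjacent to it in $H$, so $\mathbf R\subseteq\mathbf{PA}_G(X)$. Take $\mathbf S=\mathbf R$ in Case 1 and $\mathbf S=\mathbf T$ in Case 2. Q.E.D.
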